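# A sharp gap in the worst-case rate of the restarted Hestenes-Stiefel method on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

With exact line searches, the conjugate gradient (CG) method minimizes a strictly convex quadratic in at most as many steps as the Hessian has distinct eigenvalues. Salleh and Alhawarat proposed a Hestenes-Stiefel (HS) method with a restart test and proved its convergence under the strong Wolfe-Powell (SWP) line search with $\sigma<1/3$. We study its asymptotic rate on each fixed strictly convex quadratic, in the worst case over initial points and admissible step lengths. Let $\sigma$ be fixed and let the condition number $\kappa$ be large. If the Hessian has two distinct eigenvalues, a constant-factor reduction of the error takes of order $\ln\kappa$ iterations. For every Hessian with three or more distinct eigenvalues, however tightly clustered, it takes at least of order $\sqrt\kappa$ iterations. A matching upper bound for the spectrum $\{1,\kappa-1,\kappa\}$ shows that this gap is sharp. Moreover, with three distinct eigenvalues and from almost every initial point, finitely many arbitrarily small line search errors can raise the asymptotic cost to at least order $\kappa^{1/3}$ without causing a restart.

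**Keywords:** conjugate gradient method; Hestenes-Stiefel formula; restart condition; Wolfe-Powell line search; lower bound

## 1 Introduction

We consider the problem of minimizing a smooth function $f:\mathbb R^n\to\mathbb R$. Writing $g_k=\nabla f(x_k)$, a CG method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1}$$

The SWP line search accepts any $\alpha_k>0$ such that

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{2}$$

Salleh and Alhawarat [1] combined the HS formula [2] with a restart test of the type introduced by Powell [3]:

$$\beta_k^{\mathrm{ZA}}=\begin{cases}\dfrac{g_k^T(g_k-g_{k-1})}{d_{k-1}^T(g_k-g_{k-1})},&\text{if }\|g_k\|^2>|g_k^Tg_{k-1}|,\\[2mm]0,&\text{otherwise.}\end{cases}\tag{3}$$

For $\sigma<1/3$, a bounded level set and a Lipschitz gradient, they proved sufficient descent and, following Gilbert and Nocedal [4], that $\liminf\|g_k\|=0$.

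Several results are known on the rate of perturbed CG iterations. Crowder and Wolfe [5] gave a quadratic on which a wrong initial direction leads to linear convergence. Powell [6] proved that, on convex quadratics with exact line searches and any downhill initial direction, termination and linear convergence are the only possibilities. Lenard [7] showed that restarted methods can keep $n$-step quadratic convergence despite line search errors. Greenbaum [8] showed that finite precision CG behaves like exact CG on a matrix whose eigenvalues lie in tiny intervals around the true ones.

Lower bounds of steepest descent type are also known. Knyazev and Lashuk [9] obtain them by varying the preconditioner, in a dimension larger than the number of iterations. Das Gupta *et al.* [10] compute bad strongly convex functions for a few iterations. Recently, Kuruzov *et al.* [11] exhibited an orbit with ratio $1-8/\kappa+O(\kappa^{-2})$ for an exact plane search method on a quadratic in three variables. They enter this orbit through a nonquadratic perturbation.

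In this paper the quadratic is arbitrary and fixed, the first direction is $-g_1$, and the only perturbations are those allowed by (2). To our knowledge, no sharp lower bound valid for every such problem has been given.

## 2 Motivation and the worst-case rate

Three advantages of (3) are put forward in [1]: conjugacy holds for every line search, the restart distinguishes the method from formulas that converge only linearly, and restarts are not too frequent. We ask what rate these features can guarantee.

**Algorithm 1**

```
Step 0. Choose x_1, and put k = 1.
Step 1. Stop if g_k = 0.
Step 2. Form d_k from (1) and (3).
Step 3. Take any step length satisfying (2), and form x_{k+1}.
Step 4. Increase k by one and return to Step 1.
```

A *run* is any sequence that Algorithm 1 can generate. An index $k$ is a *restart* if $k=1$ or the second case of (3) applies. Let $f(x)=\frac12x^TAx$ with $A$ positive definite, and put $f_k=f(x_k)$, with $f_k=0$ after termination. We define

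$$R=\sup_{\text{runs}}\ \limsup_{k\to\infty}f_k^{1/k},\qquad T(A,\sigma)=\frac R{1-R}.$$

Since $T\le1/\ln(1/R)\le T+1$, the number $T$ measures the worst asymptotic number of iterations needed to reduce $f$ by a constant factor.

We prove that, for fixed $\sigma<1/3$ and large $\kappa$, either $T$ is of order $\ln\kappa$ or $T\ge\sigma\sqrt\kappa/150$. The first case occurs exactly when $A$ has two distinct eigenvalues (Theorems 3.1 and 3.4). The order $\sqrt\kappa$ is attained (Theorem 3.5).

## 3 Convergence rates for the $\beta_k^{\mathrm{ZA}}$ method

Translating $x$ and rescaling $f$ do not affect the algorithm, so the following normalization covers all strictly convex quadratics. It is in force throughout.

**Assumption 1**

I. $f(x)=\frac12x^TAx$, where $A$ is symmetric with smallest eigenvalue $1$ and largest eigenvalue $\kappa$.

II. $0<\delta<\sigma<1/3$.

We write $\langle x,y\rangle=x^TAy$ and $\|x\|_A^2=\langle x,x\rangle=2f(x)$. The operator $A$ is self-adjoint for this inner product. Put

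$$G_k=\|g_k\|^2,\quad\gamma_k=-g_k^Td_k,\quad u_k=-\frac{d_k}{\|d_k\|_A},\quad\xi_k=\langle x_k,u_k\rangle=\frac{\gamma_k}{\|d_k\|_A}.$$

We call $\tau_k=g_{k+1}^Td_k/g_k^Td_k$ the *error* of step $k$. Then

$$x_{k+1}=x_k-(1-\tau_k)\xi_ku_k,\qquad f_{k+1}=f_k-\tfrac12(1-\tau_k^2)\xi_k^2.\tag{4}$$

**Lemma 3.1**

(a) *Along a descent direction, (2) is equivalent to $|\tau_k|\le\sigma$.*

(b) *If $k$ is not a restart, then $\beta_k>0$, and $d_k$ is the $A$-orthogonal projection of $-g_k$ onto the $A$-orthogonal complement of $d_{k-1}$.*

(c) *If $k$ and $k+1$ are restarts, then $G_{k+1}\le\sigma G_k$.*

(d) *We have $\gamma_k\ge G_k/2$ and $G_k\le4\kappa\xi_k^2$. Consequently, $T(A,\sigma)\le9\kappa/2$.*

*Proof* The second inequality in (2) is $|\tau_k|\le\sigma$. By (4), the first is $(1+\tau_k)/2\ge\delta$, which follows from the second. This gives (a).

If $k$ is not a restart, then $g_k^T(g_k-g_{k-1})=rG_k$ with $0<r<2$, and

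$$\beta_k=\frac{\langle g_k,d_{k-1}\rangle}{\|d_{k-1}\|_A^2}=\frac{rG_k}{(1-\tau_{k-1})\gamma_{k-1}},\qquad\gamma_k=G_k\Bigl(1+\frac{r\tau_{k-1}}{1-\tau_{k-1}}\Bigr)\ge\frac{G_k}2.$$

At a restart, $\gamma_k=G_k$. Induction gives (b) and the first claim of (d). In case (c), $G_{k+1}\le|g_{k+1}^Tg_k|=|\tau_k|G_k$.

Finally, $\|d_k\|_A^2\le\|g_k\|_A^2\le\kappa G_k$, so $\xi_k^2\ge G_k/(4\kappa)\ge f_k/(2\kappa)$. By (4), $f_{k+1}\le(1-2/(9\kappa))f_k$. □

The first theorem settles the case of two eigenvalues.

**Theorem 3.1** *If $A$ has exactly two distinct eigenvalues, then $T(A,\sigma)\le(5+\ln\kappa)/2$. There are also positive constants $c_\sigma,\kappa_\sigma$, depending only on $\sigma$, such that $T(A,\sigma)\ge c_\sigma\ln\kappa$ when $\kappa\ge\kappa_\sigma$.*

*Proof* Each run lies in an invariant plane on which $A=\operatorname{diag}(1,\kappa)$. If $j$ is not a restart, then $u_{j-1},u_j$ is an $A$-orthonormal basis of this plane, and (4) gives $f_{j+1}\le\sigma^2f_{j-1}$.

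Let $N=2+\lceil\ln\kappa\rceil$. If $k+1,\dots,k+N+1$ are all restarts, Lemma 3.1(c) gives $f_{k+N+1}\le\kappa\sigma^Nf_{k+1}\le\sigma^2f_k$. Hence $f_{k+N+2}\le\sigma^2f_k$ in every case, which proves the upper bound.

For the lower bound, consider a restart with $g$ parallel to $(1,z)$, and call $z$ the slope. Take $\alpha=(1-c)/\kappa$ with $0<c\le\sigma/2$. The two components of $g$ are multiplied by $1-\alpha$ and $c$. Both factors lie in $(0,1)$, so the next index is a restart. The error $(1-\alpha+cz^2)/(1+z^2)$ is admissible if $z^2\ge2/\sigma$. For $\kappa\ge2$ and $z>0$, the new slope lies in $[cz,2cz]$.

Let $\kappa$ be large, start from $z=\sqrt\kappa$, and proceed as follows.

1. Take such steps with $c=\sigma/2$ until $2/\sigma<z\le4/\sigma^2$. Take one more, with $c$ chosen by continuity so that the slope becomes $\kappa^{-1/2}$. The number $m$ of these steps is of order $\ln\kappa$. The first coordinate initially carries half of $f$, so $f$ is multiplied by at least $\frac12(1-1/\kappa)^{2m}$.
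2. Take an exact step. The slope becomes $-\sqrt\kappa$, no restart occurs, and $f$ is multiplied by $(\kappa-1)^2/(2\kappa^2+2)$.
3. The HS direction now points to the minimizer. Take $\tau=\sigma$. This replaces $x$ by $\sigma x$ and causes a restart.

By symmetry the cycle can be repeated. It has $m+2$ steps and multiplies $f$ by at least $\sigma^2/5$ for large $\kappa$. Thus $T+1\ge(m+2)/\ln(5/\sigma^2)$. □

From now on $A$ has an eigenvalue $\lambda\in(1,\kappa)$, and $H$ is the span of three eigenvectors belonging to $1,\lambda,\kappa$. Runs that start in $H$ remain there. Our first slow run alternates between two states, as in Forsythe's study of restarted CG [12]. Here the restarts have to be triggered by the test in (3).

**Theorem 3.2** *Suppose that $\lambda\le\sigma^2\kappa/10$, and put*

$$T_0=\frac{(\lambda-1)(\kappa-\lambda)}{2\kappa},\qquad\rho=\frac{T_0}{1+T_0}.$$

*There is a run whose restarts are exactly the odd indices and for which $f_{2j+1}=\rho^{2j}f_1>0$. In particular, $T(A,\sigma)\ge T_0$.*

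*Proof* The polynomial

$$P(t)=\rho\Bigl(1+\frac{2(t-1)(t-\kappa)}{(\lambda-1)(\kappa-\lambda)}\Bigr)\tag{5}$$

satisfies $P(0)=1$, $P(1)=P(\kappa)=\rho$ and $P(\lambda)=-\rho$. Let $g_1\in H$ be a unit vector whose squared components for $1,\lambda,\kappa$ are $(1-\sigma)/2$, $1/2+\sigma/4$ and $\sigma/4$. Put $m_j=g_1^TA^jg_1$. Since $\sigma\kappa/4\le m_1\le\sigma\kappa/4+\lambda$ and $m_2\ge\sigma\kappa^2/4$, we have

$$\vartheta:=\frac{m_1^2}{m_2}\le\frac\sigma3,\qquad\ell:=1-\frac{(1+\sigma/2)\lambda}{m_1}\in\Bigl[1-\frac\sigma2,1\Bigr].$$

We aim at $x_3=P(A)x_1$, for which $g_3^Tg_1=-\rho\sigma/2$ and $g_3^TAg_1=\rho\ell m_1$. If index 2 is not a restart, then $u_2$ is parallel to $(A-m_2/m_1)g_1$. Hence $x_3-x_1\in\operatorname{span}(u_1,u_2)$, and $x_3$ is reached with the errors $\tau_j=g_3^Tu_j/g_1^Tu_j$. These are

$$\tau_1=-\frac{\rho\sigma}2,\qquad\tau_2=\frac{\tau_1-\rho\ell\vartheta}{1-\vartheta}.$$

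Both are admissible, because $|\tau_2|\le\frac98\cdot\frac56\sigma<\sigma$.

With $\omega=1-\tau_1\ge1$, we have $g_2=g_1-\omega Ag_1/m_1$. Therefore

$$G_2=1-2\omega+\omega^2/\vartheta>1>|g_2^Tg_1|,\qquad|g_3^Tg_2|=\rho(\sigma/2+\omega\ell)\ge\rho>G_3.$$

So index 2 is not a restart and index 3 is. The vector $g_3/\rho$ has the same squared components as $g_1$, and the construction repeats. □

Theorem 3.2 is weak when $\lambda$ is close to $1$ and does not apply when $\lambda$ is close to $\kappa$. For these spectra we use small errors to push a conserved quantity of the exact iteration toward an extreme value. Conservation laws for related recurrences are known from discrete integrable systems [13], and steering a conservative system by small controls is a classical idea [14]. We prove everything that we need directly.

A *frame* is an $A$-orthonormal basis $Z=(y,u,w)$ of $H$, considered up to the signs of its vectors. The set of frames is compact. A run *is in $Z$ at time $k$* if $x_k\ne0$ is parallel to $y$ and $d_{k-1}$ is parallel to $u$. Write the matrix of $A$ in this basis as

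$$\begin{pmatrix}a&p&q\\p&\mu&e\\q&e&h\end{pmatrix},\qquad\text{and put}\qquad V=\frac1a\begin{pmatrix}p^2&pq\\pq&q^2\end{pmatrix},\quad S=\begin{pmatrix}\mu&e\\e&h\end{pmatrix}-V.$$

The Schur complement $S$ is positive definite. With $N=\sqrt{a^2+q^2}$, define

$$FZ=(y',u',w')=\Bigl(\frac{qy-aw}N,\ \frac{ay+qw}N,\ u\Bigr).$$

By Lemma 3.1(b), the HS direction is parallel to $u'$, and an exact step takes $y$ to $(q/N)y'$. If $q\ne0$, the run is then in $FZ$, and

$$\frac{f_{k+1}}{f_k}=\frac{q^2}{a^2+q^2},\qquad g_{k+1}^Tg_k=\langle x_{k+1},g_k\rangle=0.\tag{6}$$

Put $s=S_{12}$ and $v=V_{12}$, and define

$$I=sv,\qquad J=\frac{v-s}{as}\quad(\text{when }I\ne0).$$

Neither depends on the choice of signs. Let $Q_\varphi Z=(y\cos\varphi+u\sin\varphi,\ u\cos\varphi-y\sin\varphi,\ w)$, and let $\Omega(Z)$ be the derivative of $I(Q_\varphi Z)$ at $\varphi=0$.

**Lemma 3.2** *The map $F$ is a homeomorphism of the set of frames, and $I(FZ)=I(Z)$. If $I(Z)\neq0$ and $J^\pm=J(F^{\pm1}Z)$, then*

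$$1+S_{22}J^++\frac qpsJ=0,\qquad1+S_{11}J^-+\frac pqsJ=0,\tag{7}$$

$$\Omega(Z)=-qsS_{11}(J-J^-).\tag{8}$$

*Proof* Let primes refer to $FZ$. Direct substitution gives

$$a'=\frac{a^2S_{22}}{N^2},\quad p'=-\frac{aqS_{22}}{N^2},\quad q'=-\frac{as}N,\quad v'=\frac{qs}N,\quad s'=\frac{pN}a.\tag{9}$$

Thus $I'=I$. Let $E(y,u,w)=(y,w,u)$. Since $p'/a'=-q/a$, the map $F$ sends $(y',u,u')$ to $(-y,-w,u)$. Hence $FEF=E$, and $F$ has the continuous inverse $EFE$.

By (9), $a'J^+=aqs/(pN^2)-1$, so

$$S_{22}J^+=\frac q{ap}(s-v)-1=-\frac qpsJ-1.$$

This is the first identity in (7). Applying it to $EZ$ gives the second, because $E$ preserves $J$.

Under $Q_\varphi$, the derivatives of $a,p,q,e$ at $\varphi=0$ are $2p,\ \mu-a,\ e,\ -q$. The derivatives of $v$ and $s$ are therefore $-q+b$ and $-b$, where $b=(qS_{11}+ps)/a$. Hence

$$\Omega=-qs+(s-v)b=-qs\Bigl(1+S_{11}J+\frac pqsJ\Bigr),$$

and (8) follows from (7). □

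Let $\Phi(t)=(1-t)(\lambda-t)(\kappa-t)/t$. Its critical points solve

$$t^2(1+\lambda+\kappa-2t)=\lambda\kappa.\tag{10}$$

By Rolle's theorem and Descartes' rule of signs, exactly two are positive. One is the minimizer $z_-$ of $\Phi$ on $(1,\lambda)$, where $\Phi<0$. The other is the maximizer $z_+$ on $(\lambda,\kappa)$, where $\Phi>0$. Put

$$I_\pm=\frac{\Phi(z_\pm)}4,\qquad T_+=\frac{I_+}{\lambda\kappa},\qquad T_-=\frac{z_-|I_-|}{\lambda\kappa}.$$

We call a frame *critical* if $I\ne0$ and $J^-=J=J^+$.

**Lemma 3.3** *A critical frame with $I>0$ has $I=I_+$ and $q^2/a^2>T_+$. A critical frame with $I<0$ has $I=I_-$ and $q^2/a^2>T_-$.*

*Proof* By (7), $J\ne0$. With $z=-1/J$, we obtain

$$S-z=s\begin{pmatrix}-p/q&1\\1&-q/p\end{pmatrix},\qquad v=s\Bigl(1-\frac az\Bigr).$$

Put $r=p/q+q/p$. The eigenvalues of $S$ are $z$ and $\bar z=z-sr\neq z$, and both are positive. Since $V$ has rank one, on $H$ we have

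$$\det(A-t)=(a-t)\det(S-t)-t\operatorname{tr}\bigl(\operatorname{adj}(S-t)V\bigr).$$

With $\eta=t-z$, the determinant on the right is $\eta^2+\eta sr$, and the trace is $-4I-\eta vr$. Also $(a-t)s+tv=-as\eta/z$. Hence

$$\det(A-t)=4It+(t-z)^2(a-t-asr/z).$$

Thus $\Phi(z)=4I$ and $\Phi'(z)=0$. It follows that $z=z_\pm$ and $I=I_\pm$, according to the sign of $I$.

Next, $|I|=(q^2/a)|sp/q|\le(q^2/a)|z-\bar z|$ and $az\bar z=\lambda\kappa$. Therefore

$$\frac{q^2}{a^2}\ge\frac{|I|}{\lambda\kappa\,|1/z-1/\bar z|}.$$

The matrix $S^{-1}$ is a principal submatrix of the matrix of $A^{-1}$. By interlacing, $S$ has one eigenvalue in $[1,\lambda]$ and one in $[\lambda,\kappa]$. So $|1/z-1/\bar z|$ is less than $1$ if $z=z_+$, and less than $1/z_-$ if $z=z_-$. □

The next lemma describes the effect of a single error. Let $F_\tau Z$ be the frame reached from $Z$ by three HS steps with errors $\tau,0,0$.

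**Lemma 3.4** *Let $I(Z)\ne0$. If the derivative of $I(F_\tau Z)$ vanishes at $\tau=0$, then $J(F^2Z)$ is a convex combination, with positive weights, of $J(FZ)$ and $J(F^3Z)$.*

*Proof* In this proof a subscript $j$ refers to $Z_j=F^jZ$. Since $I\ne0$, all $p_j,q_j,s_j$ are nonzero, and $F_\tau Z$ is smooth for small $\tau$.

After the first step the iterate is parallel to $y_1+\varepsilon u_1$, where $\varepsilon=\tau a/q$. The next direction is parallel to $(a_1+\varepsilon p_1)y_1+(q_1+\varepsilon e_1)w_1$. It is therefore parallel to the second vector of $Q_\varphi Z_2=(\tilde y,\tilde u,w_2)$, where

$$\varphi=\varepsilon a_1s_1/N_1^2+O(\varepsilon^2)=-\varepsilon q_2/N_1+O(\varepsilon^2).$$

After the second step the iterate is parallel to $\tilde y+\varepsilon'w_2$, with $\varepsilon'=\varepsilon N_1/q_1+O(\varepsilon^2)$. The third direction is parallel to $(\tilde a+\varepsilon'\tilde q)\tilde y+(\tilde q+\varepsilon'\tilde h)w_2$, where tildes refer to $Q_\varphi Z_2$. Hence

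$$F_\tau Z=Q_\psi FQ_\varphi Z_2,\qquad\psi=\varepsilon'\,\frac{a_2h_2-q_2^2}{N_2^2}+O(\varepsilon^2).$$

Since $F$ preserves $I$, we get $I(F_\tau Z)-I(Z)=\varphi\Omega(Z_2)+\psi\Omega(Z_3)+O(\varepsilon^2)$. By (9), $q_3s_3=-p_2s_2$ and $p_2/q_1<0$. Substituting (8) gives

$$I(F_\tau Z)-I(Z)=\varepsilon s_2\bigl[c_1(J_2-J_1)+c_2(J_2-J_3)\bigr]+O(\varepsilon^2)$$

with $c_1,c_2>0$. The claim follows. □

**Theorem 3.3** *For almost every $x_1\in H$, every $\theta\in(0,\sigma]$ and either choice of sign, there is a nonterminating run from $x_1$ such that:*

(i) *$|\tau_k|\le\theta$ for all $k$, and $\tau_k=0$ for all large $k$;*

(ii) *$|g_k^Tg_{k-1}|\le\theta\|g_k\|^2$ for all $k\ge2$, so there is no restart after the first index;*

(iii) *$f_{k+1}/f_k>T_\pm/(1+T_\pm)$ for all large $k$.*

*If $A$ has exactly three distinct eigenvalues, this holds for almost every $x_1\in\mathbb R^n$.*

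*Proof* We treat the plus sign. For the minus sign, reverse the inequalities involving $I$ and exchange its maxima and minima.

Call a frame *accessible* if some run from $x_1$ is in it at a time $k$, with errors of size at most $\theta$ and with (ii) valid up to and including $k$. By (6), if $Z$ is accessible and $I(Z)\ne0$, then $FZ$ is accessible.

*Step 1. There are accessible frames with $I$ of either sign.* Suppose that $x_1$ has three nonzero eigencomponents. Let $u_1,u_2,u_3$ be obtained by $A$-orthonormalizing $g_1,Ag_1,A^2g_1$. In this basis $A$ is tridiagonal, with diagonal entries $\mu_1,\mu_2,\mu_3$ and off-diagonal entries $b_1,b_2\neq0$. Moreover, $\langle x_1,u_3\rangle\ne0$, because $x_1,Ax_1,A^2x_1$ are independent.

Take a small error $\tau_1$ and take $\tau_2=0$. Condition (ii) holds at times 2 and 3 by continuity. The direction $d_2$ is parallel to $u_2$, and $x_3$ is parallel to $u_3+\varepsilon u_1$, where $\varepsilon$ is a fixed nonzero multiple of $\tau_1$. The frame at time 3 is the normalization of $(u_3+\varepsilon u_1,u_2,u_1-\varepsilon u_3)$, and it has

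$$I=\varepsilon b_1b_2(\mu_1-\mu_3)/\mu_3+O(\varepsilon^2).$$

It thus suffices that $\mu_1\ne\mu_3$. The difference $\mu_1-\mu_3$ is a rational function of $x_1\in H$, and also of $x_1\in\mathbb R^n$ if $A$ has exactly three distinct eigenvalues. As $x_1$ approaches an eigenvector for $\kappa$, we have $\mu_1\to\kappa$ and $\limsup\mu_3\le\lambda$. So the difference vanishes only on a null set.

*Step 2. Accessible values of $I$ approach $I_+$.* Let $K$ be the closure of the set of accessible frames, and let $K^*$ be the set of maximizers of $I$ on $K$. This set is compact, $I>0$ on it, and $F(K^*)\subset K^*$.

Fix $Z\in K^*$, and consider three HS steps with errors $\tau,0,0$ from a frame near $Z$. The three ratios $g_j^Tg_{j-1}/G_j$ are continuous in the frame and in $\tau$, and they vanish at $\tau=0$ by (6). Thus, for all small $|\tau|$, the map $F_\tau$ sends accessible frames near $Z$ to accessible frames. Hence $F_\tau Z\in K$. By maximality, the derivative in Lemma 3.4 vanishes.

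The set $L=\bigcap_{j\ge0}F^j(K^*)$ is nonempty and compact, and $F(L)=L$. Let $Z$ maximize $J$ on $L$. Lemma 3.4, applied to $F^{-2}Z$, forces $J^-=J=J^+$ at $Z$. So $Z$ is critical, and Lemma 3.3 gives $\max_KI=I_+$.

*Step 3. All frames with $I$ near $I_+$ are slow.* Let $Z$ maximize $I$ over all frames. Then so does $FZ$, and hence $\Omega(Z)=\Omega(FZ)=0$. By (8), $Z$ is critical. Thus the maximum is $I_+$, and every maximizer has $q^2/a^2>T_+$. By compactness, there is $\eta\in(0,I_+)$ such that $I>I_+-\eta$ implies $q^2/a^2>T_+$.

By Step 2, some accessible frame has $I>I_+-\eta$. Continue from it with exact steps. These preserve $I$, and (6) gives (ii) and (iii). □

We can now prove the lower bound for every matrix.

**Theorem 3.4** *Suppose that $A$ has at least three distinct eigenvalues and $\kappa\ge16$. Then*

$$T(A,\sigma)\ge\frac{\sigma\sqrt\kappa}{150}.$$

*In addition, for every eigenvalue $\lambda\in(1,\kappa)$ and independently of $\sigma$,*

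$$T(A,\sigma)\ge\max\{T_+,T_-\}\ge\frac{\kappa^{1/3}}{128}.$$

*Proof* Theorem 3.3 gives $T(A,\sigma)\ge T_\pm$. We have

$$4I_+\ge\Phi\Bigl(\frac{\lambda+\kappa}2\Bigr)\ge\frac{(\kappa-\lambda)^2}8,\qquad4|I_-|\ge|\Phi(\sqrt\lambda)|=(\sqrt\lambda-1)^2(\kappa-\sqrt\lambda),$$

and (10) gives $z_-^2\ge\lambda/2$. Therefore

$$T_+\ge\frac\kappa{128\lambda}\quad\text{if }\lambda\le\frac\kappa2,\qquad T_-\ge\frac{\sqrt\lambda}{46}\quad\text{if }\lambda\ge4.\tag{11}$$

The second claim follows by separating the cases $\lambda\le\kappa^{2/3}$ and $\lambda>\kappa^{2/3}$. The first claim has three cases.

Case 1. If $\lambda\le\sqrt\kappa$, then $T_+\ge\sqrt\kappa/128$.

Case 2. If $\sqrt\kappa<\lambda\le\sigma^2\kappa/10$, then Theorem 3.2 applies, and $T_0\ge\sqrt\kappa/8$.

Case 3. If $\lambda>\max\{\sqrt\kappa,\sigma^2\kappa/10\}$, then $T_-\ge\sigma\sqrt\kappa/(46\sqrt{10})\ge\sigma\sqrt\kappa/150$. □

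The last theorem shows that the order $\sqrt\kappa$ cannot be raised. Its proof uses an angle variable of Prüfer type, which must turn quickly whenever $f$ decreases slowly.

**Theorem 3.5** *There is an absolute constant $C$ such that, if the distinct eigenvalues of $A$ are exactly $1<\lambda<\kappa$, then*

$$T(A,\sigma)\le C\sqrt{\kappa(1+\kappa-\lambda)}.$$

*Proof* Put $D=\kappa-\lambda$ and $\varepsilon=1/(100(1+D))$. If $\kappa\varepsilon<1$, the claim follows from Lemma 3.1(d). So assume that $\kappa\varepsilon\ge1$, which implies $\lambda\ge\kappa/2$.

Consider a part of a run, rescaled so that $\|x_{k_0}\|_A=1$, with $\|x_{k_1+1}\|_A^2\ge1-\varepsilon$. It suffices to prove that $k_1-k_0=O(\sqrt{\kappa\varepsilon})$ with an absolute constant, since then $T=O(\sqrt{\kappa/\varepsilon})$. All indices below lie in $[k_0,k_1]$.

The run lies in a subspace $H$ as above. In an $A$-orthonormal eigenbasis of $H$, write $x=(x^0,\hat x)$, where $x^0$ belongs to the eigenvalue $1$ and $\hat x\in\mathbb R^2$. By (4) and Lemma 3.1,

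$$\sum\xi_k^2\le\tfrac98\varepsilon,\qquad\tfrac12\le G_k\le4\kappa\xi_k^2,\qquad|\hat x_k|^2\le G_k/\lambda\le8\xi_k^2.\tag{12}$$

Hence $(x_k^0)^2\ge0.9$. The steps have $A$-length at most $\frac43\xi_k$, so $x_k^0$ does not change sign, and we may assume $x_k^0\ge1/2$. From $\langle x_k,u_k\rangle=\xi_k$ and (12) we get $|u_k^0|\le8\xi_k$.

Let $\wedge$ denote the determinant in $\mathbb R^2$, and put

$$W_k=\hat g_k\wedge\hat d_k,\qquad B_k=\hat g_k\wedge\hat d_{k-1},\qquad\zeta_k^2=\xi_{k-1}^2+\xi_k^2.$$

Suppose that $k>k_0$ is not a restart. Then $W_k=\beta_kB_k$ and $B_k=-\hat d_k\wedge\hat d_{k-1}$. Orthonormality gives $(\hat u_k\wedge\hat u_{k-1})^2=1-(u_k^0)^2-(u_{k-1}^0)^2\ge1/4$, so

$$|B_k|\ge\tfrac12\|d_k\|_A\|d_{k-1}\|_A.\tag{13}$$

From $g_k=g_{k-1}+\alpha_{k-1}Ad_{k-1}$ we obtain $|B_k-W_{k-1}|\le\frac12D\alpha_{k-1}\|d_{k-1}\|_A^2$. Also $\alpha_{k-1}\|d_{k-1}\|_A\le\frac43\xi_{k-1}$ and $\|d_k\|_A=\gamma_k/\xi_k\ge1/(4\xi_k)$. Therefore

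$$\Bigl|\frac{W_{k-1}}{B_k}-1\Bigr|\le3D\zeta_k^2\le\frac12.\tag{14}$$

In particular $W_{k-1}\ne0$, so $k-1$ is not a restart either.

It follows that, for some $k_2\in[k_0,k_1]$, no index in $(k_0,k_2]$ is a restart and every index in $(k_2,k_1]$ is one. By Lemma 3.1(c) and (12),

$$k_1-k_2\le1+\ln(10\kappa\varepsilon)=O(\sqrt{\kappa\varepsilon}).$$

It remains to bound $k_2-k_0$, which we may assume to be positive. Let $k_0<k\le k_2$. By (14) and $\beta_k>0$, all the numbers $W_{k-1},B_k,W_k$ have one sign. After reflecting a basis vector, they are positive. Define

$$Y_k=\frac{\kappa d_k^0}{W_k},\qquad X_k=\frac{\kappa d_{k-1}^0}{B_k}=\frac{W_{k-1}}{B_k}Y_{k-1},$$

where the first formula is also used for $k=k_0$. The first coordinate of (1) gives

$$X_k-Y_k=\frac{\kappa x_k^0}{W_k}\ge\frac\kappa{2W_k}.$$

We have $W_k\le\|g_k\|_A^2\le4\kappa^2\zeta_k^2$. By (13) and the bound on $u_j^0$, we also have $|X_kY_k|\le64\kappa^2\zeta_k^2/W_k$. Together these give

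$$1+|X_kY_k|\le136\,\kappa\zeta_k^2\,(X_k-Y_k).$$

Since $\kappa\zeta_k^2\ge1/8$ by (12), we conclude that

$$\arctan X_k-\arctan Y_k\ge\arctan\frac{X_k-Y_k}{1+|X_kY_k|}\ge\frac1{272\,\kappa\zeta_k^2}.\tag{15}$$

On the other hand, (14) yields

$$|\arctan X_k-\arctan Y_{k-1}|\le\tfrac12\bigl|\ln(W_{k-1}/B_k)\bigr|\le3D\zeta_k^2,$$

and these terms sum to less than $1$. Summing (15) therefore gives $\sum\zeta_k^{-2}\le272(\pi+1)\kappa$. Since $\sum\zeta_k^2\le\frac94\varepsilon$, the Cauchy-Schwarz inequality gives $(k_2-k_0)^2=O(\kappa\varepsilon)$. □

## 4 Examples and discussion

Table 1 lists problems in three variables. With exact line searches, Algorithm 1 solves each of them in at most three steps.

**Table 1** Order of $T(A,\sigma)$ for large $\kappa$, where $0<\eta\le1$ is arbitrary

| Eigenvalues | Order of $T$ | Constants | Source |
|---|---|---|---|
| $1,1,\kappa$ or $1,\kappa,\kappa$ | $\ln\kappa$ | depend on $\sigma$ | Theorem 3.1 |
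| $1,\ \kappa-\eta,\ \kappa$ | $\sqrt\kappa$ | absolute | (11), Theorem 3.5 |
| $1,\ 1+\eta,\ \kappa$ | $\kappa$ | absolute | (11), Lemma 3.1 |
| $1,\ \sigma^2\kappa/10,\ \kappa$ | $\kappa$ | depend on $\sigma$ | Theorem 3.2, Lemma 3.1 |

The first three rows show that splitting a double eigenvalue by any amount changes the order of $T$. Tightening the line search does not remove this effect.

The test in (3) can fire too often. In the last row it can fire at every second step, so a reduction of $f$ by a small factor $\varepsilon$ can involve of order $\sigma^2\kappa\ln(1/\varepsilon)$ restarts.

The test can also fire too rarely. For the spectrum $\{1,2,\kappa\}$, the slow run of Theorem 3.3 never restarts. By (ii), lowering the threshold of the test to any positive value would not exclude such runs. Suppose instead that the HS method is simply restarted at every odd index. For this spectrum the polynomial (5) has $\rho<1/3$, so the minimum of $f$ over $x_1+\operatorname{span}(g_1,Ag_1)$ is at most $f_1/9$. By (4), every choice of SWP steps then gives $f_3\le(1/9+\sigma^2)f_1$, whatever the value of $\kappa$.

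Many experiments in [1] use extended functions $\sum_i\phi(x_{2i-1},x_{2i})$ with identical initial blocks. The blocks remain identical, so these are runs in two variables regardless of $n$. Our theorems do not cover nonquadratic $\phi$, but they show that two-variable tests can miss a loss of speed that occurs already on quadratics in three variables.

Our lower bounds concern the worst steps allowed by (2), and a particular line search routine may do better. Theorem 3.3 gives no bound on the time at which the slow phase begins. We also do not claim that the dependence on $\sigma$ in Theorem 3.4 is optimal.

## 5 Conclusion

For fixed $\sigma<1/3$ and large $\kappa$, the worst asymptotic cost of the $\beta_k^{\mathrm{ZA}}$ method on a strictly convex quadratic is of order $\ln\kappa$ with two distinct eigenvalues, and at least of order $\sqrt\kappa$ otherwise. The order $\sqrt\kappa$ is attained. Thus, once a third eigenvalue is present, no clustering assumption can strengthen the SWP convergence theorem of [1] to a guaranteed rate better than $1-O(\kappa^{-1/2})$.
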